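# Short Proofs of Calibration and Near-Optimality for a Non-Parametric Sequential Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

A good sequential test rejects a true hypothesis with the nominal probability and rejects a false one quickly. Bibaut, Kallus, and Lindon showed that the universal sequential probability ratio test (uSPRT) does both asymptotically, even for non-parametric, dependent observations. Their proofs couple the data to a Brownian motion and expand the test statistic by a discrete Itô formula. We prove both of their main theorems without these tools and under weaker assumptions. The upper and the lower bound on the type-I error come from a single supermartingale inequality and the ordinary central limit theorem at two fixed times. Both bounds on the expected rejection time come from a single second-moment inequality.

## 1 Introduction

An analyst who checks an experiment after every observation needs a guarantee that covers infinitely many times. The central limit theorem (CLT) covers only finitely many. The usual remedy is to approximate the whole path of partial sums by a Brownian motion and then compute a Brownian crossing probability [Robbins and Siegmund, 1970, Waudby-Smith et al., 2024]. Section 6 discusses this literature.

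Bibaut et al. [2022], henceforth BKL, follow this route for the uSPRT, a normal-mixture test that starts after a burn-in period. They have two main theorems. Their Theorem 6 says that the probability of ever rejecting a true null tends to $\alpha$. Their Theorem 7 bounds the expected rejection time from both sides. Both proofs rest on the strong invariance principle of Strassen [1967]. The second also needs a seven-term decomposition of the statistic and eight lemmas.

We prove both theorems in discrete time, with no strong or weak invariance principle and no Brownian crossing formula. There are three ideas.

1. When time is measured on the clock of Delyon [2009], the exponentiated statistic is an exact supermartingale. A small change to the mixing density absorbs the difference between this clock and ordinary time. This bounds the type-I error from above.
2. The same supermartingale inequality, applied from the rejection time to a later fixed time, bounds the type-I error from below.
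3. Before rejection, the partial sum lies under a concave curve. The rejection time can therefore be bounded by working with the partial sum directly.

Besides optional stopping and elementary facts, we quote only the martingale CLT and a convergence theorem for martingale series. Both are stated in Appendix A.1.

**Structure of the paper.** Section 2 defines the test. Section 3 contains the Gaussian calculation, and Section 4 the supermartingale. Section 5 states the two theorems and relates them to the statements in BKL. Sections 6 and 7 discuss earlier work and conclude. All proofs are in Appendix A.

## 2 Setup

Let $X_1,X_2,\dots$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, with finite conditional means $\mu_t$ and conditional variances $v_t^2$ given $\mathcal F_{t-1}$. Write
$$S_t=\sum_{s\le t}X_s,\qquad X_t^0=X_t-\mu_t,\qquad S_t^0=\sum_{s\le t}X_s^0,\qquad V_t=\sum_{s\le t}v_s^2,\qquad Q_t=\sum_{s\le t}X_s^2 .$$
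The null hypothesis is that every $\mu_t$ vanishes, so that $(X_t)$ is a martingale difference sequence (MDS). Throughout, $Z$ and $Z'$ are independent standard normals, with density $\phi$ and distribution function $\Phi$.

Given $\alpha\in(0,1)$, let $a>0$ be the unique solution of
$$2(1-\Phi(a))+2a\phi(a)=\alpha. \tag{1}$$
The uSPRT with burn-in $t_0\in\mathbb N$ and prior precision $\lambda>0$ rejects at
$$\tau=\inf\{t\ge t_0:|S_t|\ge b(t)\},\qquad b(t)=\sqrt{(t+\lambda)\Big(a^2+\log\frac{t+\lambda}{t_0}\Big)}.$$
This is the stopping time of BKL, with their $\tilde\alpha(\alpha)$ equal to $e^{-a^2/2}$. On $[t_0,\infty)$, $b$ is the geometric mean of two positive increasing concave functions, so it is increasing and concave.

Note that the equation printed in Algorithm 1 of BKL has $\sqrt{-\log\tilde\alpha}$ where $\sqrt{-2\log\tilde\alpha}$ is needed. Equation (1) gives the quantile that their Proposition 6 calls for, and it is the equation in their revision [Bibaut et al., 2024].

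## 3 The Gaussian Benchmark: Two Looks at the Data

For $\epsilon\in[0,1)$, $x\in\mathbb R$ and $s\ge0$, define
$$F_\epsilon(x,s)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{\theta x-\theta^2s/2}\,|\theta|^{-\epsilon}\,d\theta .$$
This function decreases in $s$. It is infinite at $s=0$, and finite and continuous for $s>0$. Completing the square gives
$$F_\epsilon(x,s)=s^{-(1-\epsilon)/2}\,e^{x^2/(2s)}\,E\big[|Z+x/\sqrt s|^{-\epsilon}\big]. \tag{2}$$
In particular $F_0(x,s)=s^{-1/2}e^{x^2/(2s)}$. Hence $\tau$ is the first $t\ge t_0$ with $R_t\ge c$, where
$$R_t=F_0\Big(\frac{S_t}{\sqrt{t_0}},\frac{t+\lambda}{t_0}\Big),\qquad c=e^{a^2/2}.$$

For an integer $K\ge2$, the Gaussian counterparts of $R_{t_0}$ and $R_{Kt_0}$ are
$$\tilde R_1=F_0(Z,1),\qquad \tilde R_K=F_0\big(Z+\sqrt{K-1}\,Z',K\big).$$
They give two expressions for $\alpha$. The first will be our upper bound on the type-I error, and the second our lower bound.

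**Proposition 1.** *We have*
$$\alpha=E\big[1\wedge(\tilde R_1/c)\big]=P[\tilde R_1\ge c]+\lim_{K\to\infty}\frac1c\,E\big[\tilde R_K;\ \tilde R_1<c<\tilde R_K\big].$$

## 4 Going Non-Normal: An Exact Supermartingale

For non-normal data, $R_t$ need not be a supermartingale. We replace $t+\lambda$ by Delyon's clock and set
$$U_t=\frac{Q_t+2V_t}{3},\qquad \Lambda_t^\epsilon=F_\epsilon\Big(\frac{S_t}{\sqrt{t_0}},\frac{U_t}{t_0}\Big).$$
These variables need not be integrable, so their conditional expectations are taken in $[0,\infty]$.

**Lemma 1.** *If $(X_t)$ is an MDS, then for $\epsilon\in[0,1)$ and bounded stopping times $\rho\le\sigma$,*
$$E[\Lambda^\epsilon_\sigma\mid\mathcal F_\rho]\le\Lambda^\epsilon_\rho. \tag{3}$$
*Consequently, for $y>0$,*
$$P[\Lambda_t^\epsilon\ge y\text{ for some }t\ge t_0]\le E\big[1\wedge(\Lambda^\epsilon_{t_0}/y)\big]. \tag{4}$$

Even if $U_t/t\to1$, the ratio $\Lambda^0_t/R_t$ need not be close to one along the whole boundary, because the clock error is multiplied by $\log(t/t_0)$. The weight $|\theta|^{-\epsilon}$ removes this difficulty.

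**Lemma 2.** *If $\epsilon\in(0,1)$, $s>0$ and $0\le u\le(1+\epsilon/2)s$, then for all $x$,*
$$F_\epsilon(x,u)\ge e^{-\epsilon}F_0(x,s)^{1-\epsilon}.$$

## 5 Putting the Pieces Together: The Two Guarantees

### 5.1 Calibrating Type-I Error

We use Assumption 1 of BKL, omitting its rate of convergence for $V_t/t$.

**Assumption 1.** For some positive non-decreasing $f(t)=O(t/\log^4t)$, almost surely $V_t/t\to1$ and
$$\sum_{t\ge1}\frac1{f(V_t)}E\big[(X^0_t)^2\,\mathbf 1\{(X^0_t)^2>f(V_t)\}\mid\mathcal F_{t-1}\big]<\infty .$$

We need only the following consequence of it.

**Lemma 3.** *An MDS that satisfies Assumption 1 also satisfies*
$$V_t/t\to1\quad\text{and}\quad Q_t/t\to1\qquad\text{almost surely}. \tag{5}$$

Condition (5) also gives all the normal approximation that we use.

**Lemma 4.** *Let $(X_t)$ be an MDS satisfying (5), and fix an integer $K\ge2$. As $t_0\to\infty$, we have $\max_{t\le Kt_0}|X_t|/\sqrt{t_0}\to0$ almost surely, and*
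$$(S_{t_0},S_{Kt_0})/\sqrt{t_0}\rightsquigarrow\big(Z,\ Z+\sqrt{K-1}\,Z'\big).$$

**Theorem 1** (Type-I error; Theorem 6 of BKL). *Let $\alpha\in(0,1)$ and $\lambda>0$. If $(X_t)$ is an MDS satisfying Assumption 1, or only (5), then*
$$\lim_{t_0\to\infty}P[\tau<\infty]=\alpha .$$

Note that (5) holds for every iid sequence with mean zero and variance one.

### 5.2 Bounding Expected Rejection Time

Under the alternative we use Assumptions 3 and 5 of BKL, restated below. Their Assumptions 1 and 4 are not needed.

**Assumption 2.** Let $\bar\mu_t=t^{-1}\sum_{s\le t}\mu_s$. For some $\mu_0\ne0$ and $\gamma\in(0,1/2)$, the variable $B=\sup_t t^\gamma|\bar\mu_t-\mu_0|/|\mu_0|$ satisfies $M:=E[B^{1/\gamma}]^\gamma<\infty$.

**Assumption 3.** For some $\beta>0$, we have $M':=E[\sup_t\log^{1+\beta}(t+\lambda)\,|v_t^2-1|]<\infty$.

Assumption 3 enters only through the constants
$$\nu=E\Big[1\vee\sup_tv_t^2\Big],\qquad \kappa=1+\sum_{t\ge1}\frac{E|v_t^2-1|}{(t\vee t_0)+\lambda}.$$
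It gives $\nu\le1+M'/\log^{1+\beta}(1+\lambda)$ and $E|v_t^2-1|\le M'/\log^{1+\beta}(t+\lambda)$. So $\kappa$ is finite, and by dominated convergence $\kappa\to1$ as $t_0\to\infty$ with $M'$ bounded.

**Lemma 5.** *Suppose $\nu<\infty$. Let $w_t\ge1$ be predictable and non-decreasing, and let $\sigma\ge1$ be a bounded stopping time. Then $E[(S^0_\sigma)^2/w_\sigma]$ and $E[(X^0_\sigma)^2/w_\sigma]$ are both at most $E\sum_{t\le\sigma}v_t^2/w_t$.*

Two choices of $w$ give two finite-sample bounds. Write
$$T=E[\tau],\qquad L=\log\frac{T+\lambda}{t_0}.$$

**Proposition 2.** *Under Assumptions 2 and 3, for all $\alpha$, $\lambda$ and $t_0$, we have $T<\infty$ and*
$$|\mu_0|\,(T-t_0-MT^{1-\gamma})\le\sqrt{(T+\lambda)(a^2+L)}+2\sqrt{\nu T}, \tag{6}$$
$$a^2-\kappa\le\mu_0^2(T+\lambda)+2\delta\sqrt{a^2+L}, \tag{7}$$
*where $\delta=|\mu_0|(MT^{1/2-\gamma}+\sqrt\lambda)$.*

The remainders in Theorem 7 of BKL come from their Lemma 8, which takes $t_0\to\infty$ and $\mu_0^2t_0\to0$. The law of the data varies in this limit. We read the assumptions as holding along it with $\lambda,\gamma,\beta$ fixed and $M,M'$ bounded.

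**Theorem 2** (Expected rejection time). *Make Assumptions 2 and 3, and let $t_0\to\infty$ and $\mu_0^2t_0\to0$.*

*(a) For every fixed $\alpha\in(0,1)$,*
$$a^2-1-o(1)\le\mu_0^2T\le(1+o(1))L+o(1).$$

*(b) If instead $\alpha\to0$, at any rate, then*
$$(2-o(1))\log\frac1\alpha\le\mu_0^2T\le(1+o(1))\Big(2\log\frac1\alpha+\log\frac1{\mu_0^2t_0}\Big).$$

**Recovering Theorem 7 of BKL.** The MDS hypothesis printed in that theorem must refer to $(X_t^0)$, since $\mu_0\neq0$. Take $\mu_0>0$ by symmetry, and put $C_4=t_0/(t_0+\lambda)$ and $y=C_4\mu_0\sqrt{t_0}$. The theorem asserts that, for any given $\alpha$ and $\lambda$,
$$\tfrac12\mu_0^2T-\log\frac{T+\lambda}{t_0+\lambda}-\Gamma_1\le H+o(1),\qquad H-\tfrac12C_4+o(1)\le\tfrac12\mu_0^2T+\Gamma_2. \tag{8}$$
Here $\Gamma_1,\Gamma_2\ge0$ collect its explicit error terms, and
$$H=y\,h\Big(\frac{\pm a^2-\log C_4}{2y}-\frac{\mu_0\sqrt{t_0}}2\Big),\qquad h(x)=x\Phi(x)+\phi(x)=E(x+Z)_+ .$$
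The sign is $-$ in their statement and $+$ in their proof. We cover both.

Since $y\to0$ and $C_4\to1$, the quantity $H$ tends to $0$ or to $a^2/2$, according to the sign. The logarithm in (8) equals $L-o(1)$. Part (a) therefore gives
$$\tfrac12\mu_0^2T-\log\frac{T+\lambda}{t_0+\lambda}\le o(1),\qquad H-\tfrac12C_4\le\tfrac12(a^2-1)+o(1)\le\tfrac12\mu_0^2T+o(1).$$
As $H\ge0$, this proves (8), even with $\Gamma_1=\Gamma_2=0$.

BKL conclude that $T\sim2\log(1/\alpha)/\mu_0^2$ up to logarithmic factors as $\alpha\to0$. Part (b) makes this precise, and it gives the exact equivalence whenever $\log(1/(\mu_0^2t_0))=o(\log(1/\alpha))$.

## 6 Related Literature

The boundary with $\lambda=0$, formula (1), and the use of improper mixtures and of mixtures with extra mass near zero go back to Robbins [1970] and Robbins and Siegmund [1970]. The latter paper proves the limit theorem for iid data through Donsker's theorem.

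For martingale differences, BKL and Waudby-Smith et al. [2024] use strong approximation, as do Mathis and Waudby-Smith [2026] on bounded horizons. Such proofs can be short on the page, but the time-uniform work is then done by Strassen's theorem and the Brownian crossing formula. The revision by Bibaut et al. [2024] keeps that method and the Itô-type expansion, under a stronger form of Assumption 1. It also treats other parameter regimes, which we do not address. Gnettner and Kirch [2025] and Kutta and Shao [2026] obtain sharp asymptotic coverage for other boundaries and for time series.

Several of our ingredients are known. The exponential supermartingale behind Lemma 1 is due to Delyon [2009]; see also Howard et al. [2020, Lemma 3(f)]. Chugg et al. [2026] use it to build a fixed-sample asymptotic e-variable. Inequality (4) is Robbins's form of Ville's inequality, developed in general by Wang and Ramdas [2023]. The role of overshoot in the sharpness of Ville's inequality is classical, and de la Peña et al. [2026] give an exact accounting of it. Combining Wald's identity with Jensen's inequality at a concave boundary is also classical [Robbins, 1970, Chen, 2015], and (6) adapts that argument. Supermartingales like the one in Lemma 5, with deterministic weights, appear in BKL.

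The two steps we have not seen elsewhere are the use of Lemma 2 to absorb a clock error that has no rate, and the derivation of the matching lower bound from (3) and a two-dimensional CLT.

## 7 Concluding Remarks

Exact asymptotic calibration of the uSPRT needs approximate normality at only two times. Optional stopping handles all the others, provided the empirical and conditional variances both average to one. The rejection-time bounds need no normal approximation, and Proposition 2 gives them for every burn-in period and level.

## References

- A. Bibaut, N. Kallus, and M. Lindon. Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411, 2022. Our numbering refers to the version that defines the uSPRT.
- A. Bibaut, N. Kallus, and M. Lindon. Near-optimal, near-calibrated, non-parametric sequential tests and confidence sequences with possibly dependent observations. Revised version of arXiv:2212.14411, 2024.
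- X. Chen. A geometric approach for bounding average stopping time. arXiv:1507.03245, 2015.
- B. Chugg, E. Gauthier, M. I. Jordan, A. Ramdas, and I. Waudby-Smith. Post-hoc large-sample statistical inference. arXiv:2603.08002, 2026.
- V. H. de la Peña, M. J. Klass, V. K. de la Peña, A. Ly, L. Neishloss, and F. Lin. The exact Ville identity with applications to e-values. arXiv:2607.04620, 2026.
- B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.
- F. Gnettner and C. Kirch. A new and flexible class of sharp asymptotic time-uniform confidence sequences. *Statistics & Probability Letters*, 2025.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.
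- T. Kutta and X. Shao. Anytime-valid inference for time series via self-normalization. arXiv:2611.26536, 2026.
- C. Mathis and I. Waudby-Smith. Confidence horizons. arXiv:2608.03889, 2026.
- D. L. McLeish. Dependent central limit theorems and invariance principles. *The Annals of Probability*, 2(4):620–628, 1974.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.
- H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *The Annals of Mathematical Statistics*, 41(5):1410–1429, 1970.
- V. Strassen. Almost sure behavior of sums of independent random variables and martingales. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.
- H. Wang and A. Ramdas. The extended Ville's inequality for nonintegrable nonnegative supermartingales. arXiv:2304.01163, 2023.
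- I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. *The Annals of Statistics*, 52(6), 2024.

## A Proofs

### A.1 Quoted Results

**Fact 1** (Chow's theorem; Hall and Heyde, 1980, Theorem 2.17). *If $(\zeta_t)$ is an MDS and $p\in[1,2]$, then $\sum_t\zeta_t$ converges almost surely on the event $\{\sum_tE[|\zeta_t|^p\mid\mathcal F_{t-1}]<\infty\}$.*

Conditional integrability suffices here, since one can stop just before the predictable sum exceeds a constant.

**Fact 2** (Martingale CLT; McLeish, 1974, Theorem 2.3). *Let $(\zeta_{k,t})_t$ be a finite MDS for each $k$. Suppose that $\sup_kE[\max_t\zeta_{k,t}^2]<\infty$, and that $\max_t|\zeta_{k,t}|\to0$ and $\sum_t\zeta_{k,t}^2\to s^2$ in probability for a constant $s>0$. Then $\sum_t\zeta_{k,t}\rightsquigarrow sZ$.*

### A.2 Proofs for Sections 3 and 4

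*Proof of Proposition 1.* Since $\tilde R_1=e^{Z^2/2}$,
$$E[1\wedge(\tilde R_1/c)]=P[|Z|\ge a]+\int_{-a}^a\frac{e^{-a^2/2}}{\sqrt{2\pi}}\,dz=\alpha .$$
The integral defining $F_0$ and Tonelli's theorem give $E[\tilde R_K\mid Z]=\tilde R_1$. Therefore
$$0\le E[\tilde R_1;\tilde R_1<c]-E[\tilde R_K;\tilde R_1<c<\tilde R_K]\le E[\tilde R_K\wedge c].$$
The right side tends to $0$, because $\tilde R_K$ has the law of $K^{-1/2}e^{Z^2/2}$. ∎

*Proof of Lemma 1.* The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$. Its derivative is $x^3/(9+9x+3x^2)$, which has the sign of $x$. Hence $e^{x-x^2/6}\le1+x+x^2/3$ for all $x$, and
$$E\big[e^{\theta X_t-\theta^2X_t^2/6}\mid\mathcal F_{t-1}\big]\le1+\theta^2v_t^2/3\le e^{\theta^2v_t^2/3}.$$
So $e^{\theta S_t-\theta^2U_t/2}$ is a supermartingale for every $\theta$. Replace $\theta$ by $\theta/\sqrt{t_0}$, apply optional stopping, and integrate against $|\theta|^{-\epsilon}d\theta/\sqrt{2\pi}$. By Tonelli's theorem this gives (3).

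Now let $\sigma$ be the first $t\ge t_0$ with $\Lambda^\epsilon_t\ge y$. Applying (3) to $t_0\le\sigma\wedge n$ gives $P[\sigma\le n\mid\mathcal F_{t_0}]\le1\wedge(\Lambda^\epsilon_{t_0}/y)$. Take expectations and let $n\to\infty$ to get (4). ∎

*Proof of Lemma 2.* By monotonicity we may take $u=rs$ with $r=1+\epsilon/2$. Jensen's inequality and $1+z^2\le2e^{z^2/2}$ give
$$E\big[|Z+z|^{-\epsilon}\big]\ge(1+z^2)^{-\epsilon/2}\ge2^{-\epsilon/2}e^{-\epsilon z^2/4}.$$
By (2), then,
$$F_\epsilon(x,rs)\ge2^{-\epsilon/2}(rs)^{-(1-\epsilon)/2}\exp\Big(\frac{1-\epsilon/2}{r}\cdot\frac{x^2}{2s}\Big).$$
The claim follows from $(1-\epsilon/2)/r\ge1-\epsilon$ and $2^{-\epsilon/2}r^{-1/2}\ge e^{-\epsilon}$. ∎

### A.3 Proof of the Type-I Error Theorem

*Proof of Lemma 3.* Put $f_t=f(V_t)$, which is almost surely $O(t/\log^4t)$. Split $X_t^2$ into $X_t^2\mathbf 1\{X_t^2>f_t\}$ and $X_t^2\mathbf 1\{X_t^2\le f_t\}$. Center each part at its conditional mean and divide by $t$.

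The first resulting series converges by Fact 1 with $p=1$, using Assumption 1 and $f_t=O(t)$. The terms of the second have conditional variances at most $f_tv_t^2/t^2$. Since $V_t=O(t)$, these sum to $O(k^{-4})$ over $2^k\le t<2^{k+1}$. So the second series converges by Fact 1 with $p=2$.

Thus $\sum_t(X_t^2-v_t^2)/t$ converges almost surely. Kronecker's lemma gives $(Q_t-V_t)/t\to0$. ∎

*Proof of Lemma 4.* From $Q_t/t\to1$ we get $X_t^2/t\to0$, which gives the first claim. For $(u,u')\ne(0,0)$ and $t\le Kt_0$, set
$$\zeta_t=t_0^{-1/2}\big(u\mathbf 1\{t\le t_0\}+u'\mathbf 1\{t>t_0\}\big)X_t\,\mathbf 1\{V_t\le2Kt_0\}.$$
The last indicator is predictable, so this is an MDS with $E\sum_t\zeta_t^2\le2K(u^2+u'^2)$. With probability tending to one, that indicator equals one for all $t\le Kt_0$. So by (5), $\sum_t\zeta_t^2\to u^2+(K-1)u'^2$ in probability. Fact 2 and the Cramér–Wold device finish the proof. ∎

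*Proof of Theorem 1.* By Lemma 3 we may assume (5). Then $U_t/t\to1$ almost surely.

**Upper bound.** Fix $\epsilon\in(0,1)$. With probability tending to one, $U_t\le(1+\epsilon/2)t$ for all $t\ge t_0$. On that event Lemma 2 gives $\Lambda_t^\epsilon\ge e^{-\epsilon}R_t^{1-\epsilon}$ for all $t\ge t_0$, so rejection forces $\Lambda^\epsilon_\tau\ge e^{-\epsilon}c^{1-\epsilon}$. By Lemma 4, $\Lambda^\epsilon_{t_0}\rightsquigarrow F_\epsilon(Z,1)$. Hence (4) yields
$$\limsup_{t_0\to\infty}P[\tau<\infty]\le E\big[1\wedge\big(e^\epsilon c^{\epsilon-1}F_\epsilon(Z,1)\big)\big].$$
As $\epsilon\downarrow0$, dominated convergence gives $F_\epsilon(Z,1)\to\tilde R_1$. The right side therefore tends to $\alpha$, by Proposition 1.

**Lower bound.** Fix an integer $K\ge2$ and a number $c'>c$. Put $n=Kt_0$ and
$$D=\{t_0<\tau\le n\},\qquad N=D\cap\{\Lambda^0_{\tau\wedge n}>c'\}.$$

We first show that $P[N]\to0$. On $D$ the test has not rejected at time $\tau-1\ge t_0$, so
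$$b(\tau)\le|S_\tau|\le b(\tau)+\max_{t\le n}|X_t|.$$
By Lemma 4 and $U_t/t\to1$, on $D$ the distance between the points
$$\Big(\frac{|S_\tau|}{\sqrt{t_0}},\frac{U_\tau}{t_0}\Big)\quad\text{and}\quad\Big(\frac{b(\tau)}{\sqrt{t_0}},\frac{\tau+\lambda}{t_0}\Big)$$
is bounded by a quantity that tends to zero almost surely. The value of $F_0$ at the first point is $\Lambda^0_\tau$. The second point lies in the fixed compact set $\{(x,s):F_0(x,s)=c,\ 1\le s\le K+\lambda\}$. Continuity of $F_0$ gives $P[N]\to0$.

Next, $D\setminus N\in\mathcal F_{\tau\wedge n}$ and $\{R_{t_0}<c<R_n\}\subseteq D$. Applying (3) to $\tau\wedge n\le n$ gives
$$c'P[D]\ \ge\ E[\Lambda^0_{\tau\wedge n};D\setminus N]\ \ge\ E[\Lambda^0_n;D\setminus N]\ \ge\ E\big[\Lambda^0_n\,\mathbf 1\{R_{t_0}<c<R_n\}\,\mathbf 1_{N^c}\big].$$
By Lemma 4, $(R_{t_0},R_n,\Lambda_n^0)\rightsquigarrow(\tilde R_1,\tilde R_K,\tilde R_K)$, and these limits have no atom at $c$. So the last integrand converges in distribution to $\tilde R_K\mathbf 1\{\tilde R_1<c<\tilde R_K\}$. Also $P[\tau=t_0]\to P[\tilde R_1\ge c]$. Fatou's lemma for convergence in distribution now gives
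$$\liminf_{t_0\to\infty}P[\tau<\infty]\ge P[\tilde R_1\ge c]+\frac1{c'}E\big[\tilde R_K;\tilde R_1<c<\tilde R_K\big].$$
Let $c'\downarrow c$ and $K\to\infty$. The right side tends to $\alpha$, by Proposition 1. ∎

### A.4 Proof of the Expected Rejection Time Theorem

*Proof of Lemma 5.* Set $w_0=1$. Since $w$ is predictable and non-decreasing,
$$E\Big[\frac{(S_t^0)^2}{w_t}\,\Big|\,\mathcal F_{t-1}\Big]=\frac{(S^0_{t-1})^2+v_t^2}{w_t}\le\frac{(S^0_{t-1})^2}{w_{t-1}}+\frac{v_t^2}{w_t}.$$
Optional stopping gives the first bound. For the second, take expectations in $(X^0_\sigma)^2/w_\sigma\le\sum_{t\le\sigma}(X_t^0)^2/w_t$. ∎

*Proof of Proposition 2.* By symmetry let $\mu_0>0$. The definition of $B$ says that
$$|S_t-S_t^0-\mu_0t|\le\mu_0Bt^{1-\gamma}\quad\text{for all }t. \tag{9}$$
Fix $n\ge t_0$ and put $\sigma=\tau\wedge n$.

**Upper bound.** Apply Lemma 5 with $w_t=1\vee\max_{s\le t}v_s^2$. Here $v_t^2/w_t\le1$ and $E[w_\sigma]\le\nu$, so the Cauchy–Schwarz inequality gives
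$$E|S^0_{\sigma-1}|\le E|S^0_\sigma|+E|X^0_\sigma|\le2\sqrt{\nu E[\sigma]}.$$
If $\sigma>t_0$, then $S_{\sigma-1}<b(\sigma-1)\le b(\sigma)$. By (9), this implies
$$\mu_0(\sigma-t_0-B\sigma^{1-\gamma})\le b(\sigma)+|S^0_{\sigma-1}|.$$
The same inequality is trivial if $\sigma=t_0$. Take expectations, using Hölder's inequality on the left and the concavity of $b$ on the right:
$$\mu_0\big(E[\sigma]-t_0-ME[\sigma]^{1-\gamma}\big)\le b(E[\sigma])+2\sqrt{\nu E[\sigma]}.$$
Every term other than $\mu_0E[\sigma]$ is sublinear in $E[\sigma]$, so $E[\sigma]$ stays bounded as $n\to\infty$. Monotone convergence gives $T<\infty$ and (6).

**Lower bound.** Let $\ell=E\log((\tau+\lambda)/t_0)$. Then $0\le\ell\le L$ by Jensen's inequality. We use the norm $\|Y\|=E[Y^2/(\sigma+\lambda)]^{1/2}$.

Apply Lemma 5 with $w_t=(t\vee t_0)+\lambda$. Since $\sum_{t\le\sigma}1/w_t\le1+\log((\tau+\lambda)/t_0)$, it gives $\|S^0_\sigma\|^2\le\kappa+\ell$. Since $E[S^0_\sigma]=0$,
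$$\|\mu_0(\sigma+\lambda)+S_\sigma^0\|^2=\mu_0^2(E[\sigma]+\lambda)+\|S^0_\sigma\|^2\le\mu_0^2(T+\lambda)+\kappa+\ell .$$
By (9) and Hölder's inequality,
$$\|S_\sigma-\mu_0(\sigma+\lambda)-S^0_\sigma\|\le\mu_0\big(E[B^2\sigma^{1-2\gamma}]^{1/2}+\sqrt\lambda\big)\le\delta .$$

The definition of $\tau$ gives $E[S_\tau^2/(\tau+\lambda)]\ge a^2+\ell$. The triangle inequality and Fatou's lemma, as $n\to\infty$, therefore yield
$$\sqrt{a^2+\ell}\le\sqrt{\mu_0^2(T+\lambda)+\kappa+\ell}+\delta .$$
For $p,q\ge0$, the inequality $p\le q+\delta$ implies $p^2-q^2\le2\delta p$. Together with $\ell\le L$, this gives (7). ∎

*Proof of Theorem 2.* Put $x=|\mu_0|\sqrt T$, and note that $T\ge t_0\to\infty$. Divide (6) by $\sqrt T$. Since $|\mu_0|t_0/\sqrt T\le|\mu_0|\sqrt{t_0}\to0$, we get
$$x\le(1+o(1))\sqrt{a^2+L}+O(1). \tag{10}$$
Next, $\delta=x\cdot O(T^{-\gamma})$ and $L\le\log(T+\lambda)$, so $\delta\sqrt{a^2+L}=o(1)\,x(a+1)=o(1)(1+a^2+x^2)$. Since $\kappa\to1$, (7) becomes
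$$a^2\le(1+o(1))(1+x^2). \tag{11}$$
Both (10) and (11) hold uniformly in $\alpha$.

(a) The lower bound follows from (11). For the upper bound, it suffices to consider subsequences along which $L$ either tends to infinity or stays bounded. In the first case, (10) gives $x^2\le(1+o(1))L$. In the second, $x^2\le\mu_0^2t_0e^L\to0$.

(b) By (1), $a^2\sim2\log(1/\alpha)\to\infty$. So (11) gives the lower bound and shows that $x\to\infty$. Then
$$L=\log(x^2+\mu_0^2\lambda)+\log\frac1{\mu_0^2t_0}=o(x^2)+\log\frac1{\mu_0^2t_0}.$$
By (10), $x^2\le(1+o(1))(a^2+L)$. Substituting for $L$ gives the upper bound. ∎
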